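# Short proofs for deterministic implementation in single-item auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Ren, Tang, Wang, Zeng and Zhang proved that deterministic dominant-strategy incentive-compatible (DSIC) auctions attain every (revenue, welfare) pair of randomized Bayesian incentive-compatible (BIC) auctions in the following setting. There are at least two i.i.d. buyers, the quantile function of the prior is convex and three times differentiable, and the virtual value is concave in the quantile. We give an elementary proof that solves no revenue-optimization problem and does not use Border's theorem. When the mean is finite, the hypothesis forces a uniform prior, so revenue is determined by welfare and the probability of sale. A one-parameter family of deterministic auctions matches these two numbers. The same family extends the result to all finite-mean priors whose virtual value is affine in the value. We also prove their two-buyer deterministic Border theorem without rearrangement, and give a version for weakly increasing interim allocations. Short proofs of their discrete separation and of their Pareto theorem for regular priors are included.

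## 1 Introduction

A basic question in mechanism design is which outcomes survive when the designer is restricted to a smaller class of mechanisms. In a single-item auction with independent atomless priors, interim allocations survive the requirement of dominant strategies [Manelli and Vincent, 2010]. They also survive the requirement of determinism [Chen et al., 2019]. Liu et al. [2025] ask what happens when both requirements are imposed together.

This paper simplifies the proofs of their answers. Our main target is their equivalence theorem for the whole (revenue, welfare) region, which has the longest proof in their paper. Our second target is their deterministic analogue of Border's theorem. Theorems 1–4 below are numbered as in their paper, and no proof relies on a result from it.

### 1.1 Implementing (Revenue, Welfare) Pairs

The original proof of the equivalence fixes welfare and then maximizes and minimizes revenue subject to Border's constraints. It identifies the optimizers within two families of "piecewise auctions", derandomizes these families case by case, and joins their members by paths of constant welfare.

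We fix the probability of sale instead. The two extremes of welfare are then immediate. A sale that ignores the winner's value is worst, and a second-price auction with a reserve is best. One explicit path of deterministic auctions joins the two. Revenue needs no separate argument, because under the hypothesis of the theorem it is a linear function of welfare and the probability of sale whenever the mean is finite.

### 1.2 Implementing Interim Allocations

Border [1991] describes the interim allocations of randomized auctions. Liu et al. obtain a deterministic DSIC counterpart for two buyers by twice rearranging a three-coloring of the unit square. We replace the rearrangements by looking at a single profile at which buyer 2 wins.

### 1.3 Our Results

- **Revenue-welfare outcomes.** For $n\ge2$ i.i.d. buyers with a continuous finite-mean prior, deterministic DSIC auctions match the welfare and the probability of sale of any BIC auction (Lemma 2). This gives the equivalence theorem (Theorem 3) and its extension to finite-mean priors with affine virtual values (Corollary 1). We also verify the discrete separation by hand (Theorem 1), and record a short proof of the Pareto theorem for independent regular priors (Theorem 2).
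- **Interim allocations.** For two buyers with continuous priors, we prove the characterization of strictly increasing profiles (Theorem 4). The same argument characterizes nondecreasing profiles (Corollary 2) and separates randomized BIC from deterministic DSIC auctions (Corollary 3).

We do not revisit their result on three buyers with constant interim allocations.

### 1.4 Related Work

Liu et al. [2025] is the closest work, and we know of no other proof of Theorem 3. We borrow two ideas from their proof: using buyer 2's quantile as a coin that decides whether buyer 1 is served, and applying the intermediate value theorem along a path of auctions. Indeed, the auctions in our Lemma 2 are essentially a subfamily of theirs. Our contribution is Lemma 1 and the observation that this subfamily suffices once the probability of sale is held fixed. The example in Theorem 1, the "if" construction in Theorem 4 and the mixture in Corollary 3 are also theirs. Chen et al. [2019] use other agents' types in place of randomization in much greater generality, under Bayesian incentives.

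Myerson and Satterthwaite [1983] and Likhodedov and Sandholm [2003] maximize weighted sums of revenue and welfare. Diakonikolas et al. [2012] note that this method traces the randomized Pareto curve. Our proof of Theorem 2 is that classical method with a tie-breaking rule, and we claim no novelty for it.

Papadimitriou and Pierrakos [2011] describe deterministic two-buyer auctions by a non-crossing property of their ex-post thresholds. Our Lemma 3 is an interim form of that idea. Arigapudi [2018] studies deterministic DSIC implementation in symmetric environments. Yang and Yang [2025], for two buyers, and Andreyanov et al. [2026], for any number, show that extreme interim allocations have deterministic DSIC implementations. The theorems below also concern outcomes that are not extreme.

## 2 Preliminaries

We use the model of Liu et al. One item is offered to $n\ge 2$ buyers with independent nonnegative values. Outside Section 3.1, each prior $F_i$ has a density and we work with the quantiles $q_i=F_i(v_i)$, which are independent and uniform. The quantile function $v_i(q)=F_i^{-1}(q)$ is strictly increasing, and $v_i(0)$ denotes its limit at $0$. The virtual value is

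$$\hat\phi_i(q)=v_i(q)-(1-q)v_i'(q).$$

An allocation rule consists of measurable functions $x_i(\mathbf q)\ge0$ with $\sum_i x_i(\mathbf q)\le1$. It is deterministic if all $x_i$ take values in $\{0,1\}$. The interim allocation of buyer $i$ is $\hat x_i(q_i)=\mathbb E_{\mathbf q_{-i}}[x_i(\mathbf q)]$. We use two standard facts [Myerson, 1981; Nisan et al., 2007].

- A rule has BIC payments if and only if every $\hat x_i$ is nondecreasing.
- A deterministic rule has DSIC payments if and only if a winner who raises her own report remains the winner. She then pays her critical value, and losers pay nothing.

As in Liu et al., welfare and revenue are given by Myerson's formulas, in which the lowest type has zero utility. In quantile space [Bulow and Roberts, 1989] they read

$$\mathrm{WEL}=\sum_i\int_0^1 v_i(q)\hat x_i(q)\,dq,\qquad \mathrm{REV}=\sum_i\int_0^1\hat\phi_i(q)\hat x_i(q)\,dq .$$

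The probability of sale is $S=\sum_i\int_0^1\hat x_i(q)\,dq$.

A (revenue, welfare) pair is a point of $\mathbb R^2$. A Pareto point of a class of auctions is an attainable pair that no other attainable pair dominates coordinatewise.

**Infinite means.** If a buyer wins with positive probability in a BIC auction, her interim allocation is bounded away from $0$ near $q=1$. If her mean is infinite, welfare is then infinite too. Such a buyer therefore almost surely loses in any auction that implements a pair. Appendix A.2 shows that Theorem 3 remains true if infinite welfare is admitted as an outcome.

## 3 Implementation of (Revenue, Welfare) Pairs

### 3.1 Separating Deterministic BIC from Deterministic DSIC for a Discrete Prior

In this subsection, revenue is the expected payment, and any interim individually rational payments are allowed.

**Theorem 1.** *For some i.i.d. discrete prior, a Pareto point of the deterministic BIC auctions is implemented by no deterministic DSIC auction.*

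Take two buyers with values $1,10,100$ and probabilities $0.05,0.15,0.8$. Liu et al. enumerate all $3^9$ deterministic rules for this prior. Appendix A.3 replaces the enumeration by a short calculation.

### 3.2 Pareto Points for Regular Priors

**Theorem 2.** *Suppose the priors are independent, continuous and regular, meaning that each $\hat\phi_i$ is nondecreasing. Then every Pareto point of the randomized BIC auctions is implemented by a deterministic DSIC auction.*

A Pareto point maximizes a nonnegative combination of revenue and welfare. Under regularity, this combination can be maximized profile by profile with a monotone rule. The details are in Appendix A.1.

### 3.3 All (Revenue, Welfare) Pairs for i.i.d. Priors

Let the buyers share a prior, and drop the subscripts on $v$ and $\hat\phi$. Write $\mu=\int_0^1v$ for the mean and $X=\sum_i\hat x_i$ for the total interim allocation. Then

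$$S=\int_0^1X,\qquad \mathrm{WEL}=\int_0^1vX,\qquad \mathrm{REV}=\int_0^1\hat\phi X .$$

**Theorem 3.** *Let $n\ge2$ buyers have i.i.d. values. Suppose $v$ is three times differentiable on $(0,1)$ and*

$$v''(q)\ge0,\qquad \hat\phi''(q)\le0\qquad\text{for all }q\in(0,1).\tag{1}$$

*Then every (revenue, welfare) pair of a randomized BIC auction is implemented by a deterministic DSIC auction.*

The proof has two independent parts. Lemma 1 reduces the problem to matching $S$ and $\mathrm{WEL}$, and Lemma 2 matches them.

**Lemma 1.** *If (1) holds and $\mu<\infty$, then the prior is uniform on an interval.*

*Proof.* Let $h(q)=(1-q)^3v''(q)\ge0$. Since $\hat\phi''=3v''-(1-q)v'''$, we have

$$h'(q)=-(1-q)^2\hat\phi''(q)\ge0 .$$

Suppose $h(q_0)=c>0$ for some $q_0$. Then $v''(q)\ge c(1-q)^{-3}$ on $[q_0,1)$. So $v(q)-\frac{c}{2(1-q)}$ is convex on that interval, and hence bounded below there. This gives $\int_0^1 v=\infty$, a contradiction. Thus $v''\equiv0$. ∎

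**Lemma 2.** *Let $n\ge2$ buyers have i.i.d. values from any continuous prior with $\mu<\infty$. For every BIC auction $A$, some deterministic DSIC auction has the same probability of sale and the same welfare as $A$.*

*Proof.* Let $S$ be the probability of sale of $A$. The case $S=0$ is trivial, so assume $S>0$ and define $r\in[0,1)$ by $r^n=1-S$. For $t\in[r,1]$, let $D_t$ be the following deterministic rule.

- If some quantile exceeds $t$, the highest buyer wins, with ties broken by index.
- Otherwise, buyer 1 wins if $t^{n-1}q_2\ge r^n$, and the seller keeps the item if not.

This rule is DSIC. A winner in the first case remains the highest buyer when she raises her report. A winner in the second case is buyer 1. When she raises her report, either the test on $q_2$ still applies and is unchanged, or she passes $t$ and becomes the highest buyer.

The item is unsold on the part of the cube $[0,t]^n$ where $t^{n-1}q_2<r^n$, and this part has volume $r^n$. So every $D_t$ sells with probability exactly $S$.

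The second case yields a sale with probability $t^n-r^n$, and given such a sale, $q_1$ is uniform on $[0,t]$. Therefore

$$\mathrm{WEL}(D_t)=\int_t^1 nq^{n-1}v(q)\,dq+\frac{t^n-r^n}{t}\int_0^tv(q)\,dq ,$$

where the last term is $0$ if $t=0$. This is continuous in $t\in[r,1]$. By the intermediate value theorem, it suffices to show

$$\mathrm{WEL}(D_1)\le\mathrm{WEL}(A)\le\mathrm{WEL}(D_r).\tag{2}$$

The left inequality is Chebyshev's integral inequality. We have $\mathrm{WEL}(D_1)=\mu S$. Choose $c\in(0,1)$ at which $v-\mu$ changes sign. The total interim allocation $X$ of $A$ is nondecreasing, so

$$\mathrm{WEL}(A)-\mu S=\int_0^1\big(v(q)-\mu\big)\big(X(q)-X(c)\big)\,dq\ge0 .$$

For the right inequality, note that $D_r$ is almost surely the second-price auction with reserve $v(r)$. Hence

$$\begin{aligned}
\mathrm{WEL}(A)-v(r)S&=\mathbb E\sum_i\big(v(q_i)-v(r)\big)x_i(\mathbf q)\\
&\le\mathbb E\max\Big\{0,\ \max_i v(q_i)-v(r)\Big\}=\mathrm{WEL}(D_r)-v(r)S .
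\end{aligned}$$

This proves (2). ∎

*Proof of Theorem 3.* If $\mu=\infty$, the only pair is $(0,0)$ by Section 2, and never selling implements it. Otherwise, by Lemma 1, the prior is uniform on some $[a,b]$. Then $\hat\phi=2v-b$, so every auction satisfies

$$\mathrm{REV}=2\,\mathrm{WEL}-bS .$$

The auction given by Lemma 2 therefore matches revenue as well as welfare. ∎

The last step uses only that $\hat\phi$ is affine in $v$, which gives the following extension.

**Corollary 1.** *The conclusion of Theorem 3 holds for $n\ge2$ i.i.d. buyers whenever $\mu<\infty$ and $\hat\phi=\alpha v+\beta$ for constants $\alpha,\beta$.*

*Proof.* Here $\mathrm{REV}=\alpha\,\mathrm{WEL}+\beta S$, so Lemma 2 applies as before. ∎

This covers exponential priors and the power laws $F(v)=1-v^{-\gamma}$ with $\gamma>1$. By Lemma 1, none of them satisfies (1).

The second buyer, whom the original construction also uses, cannot be dispensed with. For one buyer uniform on $[0,1]$, giving the item away with probability $1/2$ yields $(0,1/4)$. A posted price $p\in[0,1]$ yields $\big(p(1-p),(1-p^2)/2\big)$, which never equals that pair.

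## 4 Implementation of Interim Allocations

### 4.1 Two Buyers

Let $n=2$, with continuous priors that need not be identical. A profile $(\hat x_1,\hat x_2)$ of maps from $[0,1]$ to $[0,1]$ is implemented by an auction if it equals that auction's interim allocation at every quantile.

**Theorem 4.** *A strictly increasing profile $(\hat x_1,\hat x_2)$ is implemented by a deterministic DSIC auction if and only if*

$$\hat x_2(\hat x_1(q))\le q\qquad\text{for all }q\in[0,1].\tag{3}$$

*It is implemented by such an auction that always sells if and only if equality holds in (3) for all $q$.*

Necessity rests on one observation.

**Lemma 3.** *In a deterministic DSIC auction, let $a,b\in[0,1]$ satisfy $\hat x_2(b)>a$. Then $\hat x_1(a')\le b$ for some $a'>a$.*

*Proof.* The set of $q_1$ for which buyer 2 wins at $(q_1,b)$ has measure greater than $a$, so it contains some $a'>a$. Buyer 2 then wins at $(a',q_2)$ for all $q_2\ge b$. Hence $\hat x_1(a')\le b$. ∎

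*Proof of Theorem 4.* For the "only if" direction, fix $a$ and let $b=\hat x_1(a)$. Every $a'>a$ has $\hat x_1(a')>b$, so Lemma 3 gives $\hat x_2(b)\le a$. This is (3).

Suppose also that the item is sold with probability one. For $a'<a$ we have $\hat x_1(a')<b$, so buyer 1 loses on a subset of $\{a'\}\times[0,b]$ of positive length. For almost every such $a'$, buyer 2 wins somewhere on that subset, and therefore wins at $(a',b)$. Thus $\hat x_2(b)\ge a$, and equality holds.

For the "if" direction, let buyer 1 win when $q_2\le\hat x_1(q_1)$, and let buyer 2 win when $q_1<\hat x_2(q_2)$. Each condition is monotone in the buyer's own quantile and gives her the required interim allocation. They cannot both hold, since that would give

$$q_1<\hat x_2(q_2)\le\hat x_2(\hat x_1(q_1))\le q_1 .$$

Finally, suppose (3) is an equality. Whenever buyer 1 loses, $\hat x_2(q_2)>\hat x_2(\hat x_1(q_1))=q_1$, so buyer 2 wins. ∎

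Strict monotonicity can be dropped if the condition is written symmetrically.

**Corollary 2.** *A nondecreasing profile $(\hat x_1,\hat x_2)$ is implemented by a deterministic DSIC auction if and only if no $(a,b)\in[0,1]^2$ satisfies both $\hat x_1(a)>b$ and $\hat x_2(b)>a$.*

*Proof.* In such an auction, $\hat x_2(b)>a$ implies $\hat x_1(a)\le\hat x_1(a')\le b$, with $a'$ from Lemma 3. Conversely, the condition says that the regions $\{q_2<\hat x_1(q_1)\}$ and $\{q_1<\hat x_2(q_2)\}$ are disjoint. Assigning them to buyers 1 and 2 respectively gives a monotone rule with the required interim allocations. ∎

### 4.2 Separating Randomized BIC from Deterministic DSIC

**Corollary 3.** *For two i.i.d. buyers with a continuous prior, some randomized BIC auction has a total interim allocation $\hat x_1+\hat x_2$ that no deterministic DSIC auction has.*

*Proof.* Run the second-price auction with probability $1/4$, and give the item to buyer 1 otherwise. The total interim allocation is $q/2+3/4$.

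Suppose a deterministic DSIC auction has interim allocations $\hat y_1,\hat y_2$ with this sum. By symmetry, assume $\hat y_1(0)>0$. Corollary 2 at $(0,0)$ gives $\hat y_2(0)=0$, so $\hat y_1(0)=3/4$. Corollary 2 at $(0,2/3)$ then gives $\hat y_2(2/3)=0$. Hence $\hat y_1(2/3)=13/12>1$, which is impossible. ∎

## 5 Discussion

The equivalence theorem separates into two facts. Lemma 2 is about auctions and holds for every continuous i.i.d. prior with finite mean. Lemma 1 is about distributions, and shows that among finite-mean priors, condition (1) admits only the uniform ones.

Two questions raised by Liu et al. are not settled here. The first is exactly which priors admit the equivalence. Corollary 1 enlarges the known class, but beyond affine virtual values, welfare and the probability of sale need not determine revenue. The second is how to characterize deterministic DSIC interim allocations for more buyers. Lemma 3 uses the fact that the other buyer's reports form a line, and so is specific to two.

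## A Omitted Proofs from Section 3

### A.1 Proof of Theorem 2

By Section 2, we may ignore buyers with infinite mean and never sell to them. Let $A$ implement a Pareto point $P$. The set of BIC pairs is convex and misses $P+(0,\infty)^2$. By separation, there are $\alpha,\beta\ge0$, not both zero, such that $A$ maximizes

$$\alpha\,\mathrm{REV}+\beta\,\mathrm{WEL}=\mathbb E\sum_i\psi_i(q_i)x_i(\mathbf q),\qquad \psi_i=\alpha\hat\phi_i+\beta v_i .$$

Let $D$ sell to the buyer with the largest score $\psi_i(q_i)$, provided that score is nonnegative. Break ties by value and then by index. Scores and values are nondecreasing, so $D$ is deterministic DSIC. It maximizes $\sum_i\psi_ix_i$ at every profile. Since $A$ is optimal, $A$ does so at almost every profile.

Among the allocations that maximize $\sum_i\psi_ix_i$ at a profile, $D$ picks one of highest welfare. Hence $\mathrm{WEL}(D)\ge\mathrm{WEL}(A)$.

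If $\beta=0$, the two revenues are equal, and Pareto optimality forces the two welfares to be equal. If $\beta>0$, each score is strictly increasing. Almost surely the scores are then distinct and nonzero, so $A=D$ almost everywhere. In both cases $D$ implements $P$. ∎

### A.2 Theorem 3 with Infinite Welfare Admitted

Liu et al. list the power laws $F(v)=1-v^{-\gamma}$ with $\gamma\le1$ as examples of (1). These have infinite mean. We show that Theorem 3 still holds if $\mathrm{WEL}=+\infty$ is allowed, with revenue given by the formula in Section 2 and possibly equal to $-\infty$.

Assume (1) and $\mu=\infty$. Every BIC auction with $S>0$ has infinite welfare. Given such an auction, with revenue $\rho=\int\hat\phi X$, we therefore need only a deterministic DSIC auction with $S>0$ and revenue $\rho$.

The concave function $\hat\phi$ is bounded above. It is integrable near $0$, because $\hat\phi=-((1-q)v)'$ and $v$ is bounded there. If it is not integrable near $1$, every BIC auction with $S>0$ has revenue $-\infty$, and we are done.

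So assume $\hat\phi$ is integrable, and let $R(q)=\int_q^1\hat\phi$. Write $X(q)=\nu([0,q])$ almost everywhere, for a nonzero finite measure $\nu$ on $[0,1)$. By Fubini's theorem, $\rho=\int R\,d\nu$.

If $\rho=0$, the continuous function $R$ vanishes at some $c\in[0,1)$. Offering the item to buyer 1 alone at price $v(c)$ gives $S=1-c>0$ and revenue $R(c)=0$.

If $\rho>0$, we use the ironing of Myerson [1981]. Let $\bar R$ be the least concave majorant of $R$ on $[0,1]$, and let $\bar\phi$ be minus its right derivative. Then

$$\rho\le\int\bar R\,d\nu=\int_0^1\bar\phi X\le\mathbb E\max\Big\{0,\ \max_i\bar\phi(q_i)\Big\}.$$

Let $D$ sell to the buyer with the largest positive $\bar\phi(q_i)$, with ties broken by index. This rule is deterministic DSIC. Its total interim allocation $X_D$ is constant on each interval where $\bar R>R$. Both inequalities above are thus tight for $D$, and $\mathrm{REV}(D)\ge\rho$.

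Now cancel the sale whenever the winner's quantile is at most $s$. The rule remains deterministic DSIC. Its revenue $\int_s^1\hat\phi X_D$ moves continuously from $\mathrm{REV}(D)$ to $0$ as $s$ goes from $0$ to $1$. It equals $\rho$ for some $s$, and there $S>0$ because $\rho\ne0$.

The argument for $\rho>0$ used only the integrability of $\hat\phi$. Applying it to $-\hat\phi$ settles the case $\rho<0$. ∎

### A.3 Proof of Theorem 1

Write $x$ and $p$ for one buyer's interim allocation and payment. Individual rationality and the downward incentive constraints give

$$p(1)\le x(1),\qquad p(10)-p(1)\le10\big(x(10)-x(1)\big),\qquad p(100)-p(10)\le100\big(x(100)-x(10)\big).$$

For nondecreasing $x$, setting all three to equality gives BIC and individually rational payments. Adding them with weights $1$, $0.95$ and $0.8$ shows that revenue is at most the expected virtual surplus, with equality attainable, where

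$$\phi(1)=-170,\qquad\phi(10)=-470,\qquad\phi(100)=100 .$$

Consider the rule in which buyer 2 wins if $v_2=100$, and otherwise buyer 1 wins if $v_1\in\{v_2,100\}$. Its interim allocations are $(0.05,0.15,0.2)$ and $(0,0,1)$, so it is BIC. It attains revenue $85$ and welfare $96.2275$. There are finitely many deterministic BIC rules, each with a largest revenue, so some Pareto point weakly dominates this pair. It remains to show that no deterministic DSIC auction weakly dominates it.

Suppose one does. Profiles containing the value $100$ contribute at most $96$ to welfare and at most $96$ to virtual surplus. The other four profiles must therefore supply welfare at least $0.2275$ while losing at most $11$ in virtual surplus. A sale at each has the following effect.

| Profile | Welfare gained | Virtual surplus lost |
|---|---|---|
| $(10,10)$ | $0.225$ | $10.575$ |
| $(10,1)$ or $(1,10)$, each | at most $0.075$ | at least $1.275$ |
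| $(1,1)$ | $0.0025$ | $0.425$ |

The welfare requirement forces a sale at $(10,10)$. The loss limit then forbids a sale at $(10,1)$ or $(1,10)$. The welfare requirement now forces a sale at $(1,1)$. The winner at $(1,1)$ thus loses by raising her report to $10$, which contradicts DSIC. ∎
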